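# Source Seeking with Double Integrators: The Set of Stabilizing Gains Can Be Any $G_\delta$ Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a source seeking scheme for a planar point mass due to Suttner, Ebenbauer, and Dashkovskiy. Its averaged motion depends on mass, damping, and gain through a single inertia parameter. The scheme is known to be semi-globally practically stable if the locally averaged signal has its global maximizer as its only critical point and satisfies a radial sign condition far from the source. We determine what remains true without the radial condition. For signals with a limit at infinity, it is superfluous. For general smooth signals, the possible sets of stabilizing parameters are exactly the countable intersections of open sets. Each such set is produced by an arbitrarily small perturbation of any exponentially decaying signal that satisfies the known conditions. For instance, the scheme may be stable precisely for irrational gains, or for no gain although the gradient flow is globally asymptotically stable. We also give a polynomial signal for which every positive inertia yields global stability and the gradient flow does not.

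## 1 Introduction

A dither of large amplitude lets an extremum seeking system follow the gradient of a local average of its objective function. If the average has no spurious critical points, the system can pass over local extrema of the objective itself. This mechanism has been established for a unicycle in [2] and, with quasi-periodic dithers in any dimension, in [3]. Both schemes approximate a first-order gradient flow. The stability theorem in [3] needs no growth condition on the averaged objective, only global asymptotic stability of that flow.

In [1], Suttner, Ebenbauer, and Dashkovskiy carry the mechanism over to a force-controlled point mass, whose averaged system is a heavy ball. They suggest that momentum may give additional help in a global search. Their sufficient condition for stability has two parts. The averaged signal must have no critical point other than its global maximizer, and its gradient must never point outward at large distances. The second part is what bounds the trajectories in their proof. One may ask whether it can be weakened, or replaced by stability of the gradient flow, perhaps at the price of a small gain.

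The relation between the heavy ball and the gradient flow has also been studied in optimization. The basic asymptotic theory can be found in [4]. The closest work known to us is by Josz and Li [5]. For tame potentials that need not be radially unbounded, they deduce from bounded gradient trajectories that the heavy ball stays bounded, for given initial data, once the mass is small enough. A discrete-time counterpart appears in [6]. These results do not describe the set of masses for which all solutions converge.

Here we characterize the sets that can occur. If the signal has a limit at infinity, the radial condition can be deleted and inertia has no effect on stability (Theorem 1). For general smooth signals, the stabilizing inertia parameters form a $G_\delta$ set, and there is no other restriction (Theorem 2). The examples are arbitrarily small perturbations of any exponentially decaying signal that satisfies the conditions in [1]. They violate the radial condition by less than any prescribed inverse power of the distance. Thus the condition admits no such tolerance, and the theorem in [3] has no analogue for the point mass, whatever the gain.

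In the opposite direction, we exhibit a polynomial of degree eight for which the gradient flow has an escaping solution, while every positive inertia gives global asymptotic stability (Theorem 3). All of these failures are global phenomena: the source remains locally asymptotically stable for the averaged system.

## 2 Preliminaries

A system with state $\xi$ and parameter $\epsilon>0$ is *semi-globally practically uniformly asymptotically stable* (SGPUAS) if there are a point $\xi^*$ and a function $\beta\in\mathcal{KL}$ with the following property. For all $r,\rho>0$ and all sufficiently small $\epsilon$, every solution with $|\xi(t_0)-\xi^*|\le r$, where $t_0$ is arbitrary, satisfies
$$|\xi(t)-\xi^*|\le\beta(|\xi(t_0)-\xi^*|,t-t_0)+\rho,\qquad t\ge t_0. \tag{1}$$
We write GAS for *globally asymptotically stable*. A *$G_\delta$ set* is a countable intersection of open sets. The norm $\|\cdot\|_{C^k}$ is the supremum, over the whole space, of all derivatives of order at most $k$.

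For a smooth $V\colon\mathbb R^2\to\mathbb R$ and $\mu\ge0$, consider
$$\mu\,\ddot q+\dot q=-\nabla V(q). \tag{2}$$
For $\mu=0$ this is the gradient flow, whose state is $q$ alone.

**Assumption 1.** The function $V$ has exactly one critical point $q^*$, and $V(q)>V(q^*)$ for $q\ne q^*$. •

We recall some standard consequences; cf. [4]. The energy $E=\frac\mu2|\dot q|^2+V(q)$ satisfies $\dot E=-|\dot q|^2$. Under Assumption 1, solutions therefore exist for all $t\ge0$, the function $\mu\dot q$ is bounded, $\dot q$ is square integrable, and the equilibrium is stable. By the invariance principle, the equilibrium is the only possible $\omega$-limit point. Hence every solution either converges to it or *escapes*, meaning that $|q(t)|\to\infty$. In particular, (2) is GAS if and only if no solution escapes.

We also use the virial identities
$$\frac{\mathrm d}{\mathrm dt}\Big(\tfrac12q_i^2+\mu q_i\dot q_i\Big)=\mu\dot q_i^2-q_i\,\partial_iV(q),\qquad i=1,2. \tag{3}$$
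Under Assumption 1, they show that $q_i$ is bounded if eventually $q_i\partial_iV\ge0$, and that $q$ is bounded if eventually $q^\top\nabla V\ge0$. The same computation underlies the appendix of [1].

## 3 Dependence of global stability on the inertia

### 3.1 Problem statement and control law

A point mass $m\ddot q=-\kappa\dot q+f$ in $\mathbb R^2$, with $m,\kappa>0$, measures a smooth signal $\psi$ at its position. Let $M\subset\mathbb R^2$ be a compact smooth domain with area $|M|$, connected boundary, and outer unit normal $\nu$. Let $u$ be a smooth, regular, zero-mean, $T$-periodic curve that traverses $\partial M$ once per period. The control law of [1] is
$$f=\frac m{\epsilon^2}\,\ddot u(t/\epsilon)+\frac{cT}{|M|}\big(\psi(q)-\eta\big)\,|\dot u(t/\epsilon)|\,\nu(u(t/\epsilon)),\qquad \dot\eta=\omega_H\big(\psi(q)-\eta\big), \tag{4}$$
with gain $c>0$ and filter constant $\omega_H>0$.

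As in [1], the closed-loop system is always considered in the variables $(\tilde q,\dot{\tilde q},\eta)$. Here $\tilde q=q-u(t/\epsilon)+\epsilon\frac\kappa mU(t/\epsilon)$, and $U$ is the zero-mean antiderivative of $u$. By [1, Theorem 2 and its proof], its solutions converge on compact time intervals, as $\epsilon\to0$, to those of an averaged system. That system consists of
$$m\ddot q=-\kappa\dot q+c\,\nabla\bar\psi_M(q),\qquad \bar\psi_M(q):=\frac1{|M|}\int_M\psi(q+p)\,\mathrm dp, \tag{5}$$
followed by a stable linear filter. The same theorem states that the closed-loop system is SGPUAS if (5) is GAS.

The converse also holds. Letting $\epsilon\to0$ and then $\rho\to0$ in (1) gives a global $\mathcal{KL}$ estimate for the averaged system.

In the time scale $ct/\kappa$, equation (5) becomes (2) with
$$V=-\bar\psi_M,\qquad \mu=mc/\kappa^2 .$$

**Definition 1.** The *stability set* $S_M(\psi)$ is the set of all $\mu\ge0$ for which (2), with $V=-\bar\psi_M$, is GAS. •

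Thus *the closed-loop system is SGPUAS if and only if $mc/\kappa^2\in S_M(\psi)$*. The value $\mu=0$ records the behavior of the gradient flow.

**Assumption 2.** Outside some compact set, $(q-q^*)^\top\nabla V(q)\ge0$. •

We say that $\psi$ satisfies an assumption if $V=-\bar\psi_M$ does. Assumptions 1 and 2 together are Assumption 4 of [1]. They imply $S_M(\psi)=[0,\infty)$, by [1, Proposition 2] or by (3).

Assumption 1 is necessary for $S_M(\psi)\neq\emptyset$. Indeed, every critical point gives an equilibrium, and the energy decreases strictly along a solution released at rest from any other point. Our question therefore concerns Assumption 2.

### 3.2 Analysis and theoretical results

We first identify a class of signals for which Assumption 2 is not needed.

**Theorem 1.** Suppose that $\psi$ satisfies Assumption 1 and has a limit in $[-\infty,\infty)$ as $|q|\to\infty$. Then $S_M(\psi)=[0,\infty)$. •

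*Proof.* The function $V$ has a limit $V_\infty\in(-\infty,\infty]$ at infinity. If $V_\infty=\infty$, the energy bound prevents escape. Otherwise $V\le V_\infty$ everywhere, since a larger value would give $V$ a global maximizer and hence a second critical point.

Along an escaping solution, $e:=E-V_\infty$ decreases strictly to a nonnegative limit. Therefore $0<e\le\frac\mu2|\dot q|^2$, which is impossible for $\mu=0$. For $\mu>0$, a Łojasiewicz-type length estimate applies:
$$-\frac{\mathrm d}{\mathrm dt}\sqrt e=\frac{|\dot q|^2}{2\sqrt e}\ge\frac{|\dot q|}{\sqrt{2\mu}}.$$
The solution has finite length, so it cannot escape. ∎

For arbitrary signals there is a topological restriction.

**Proposition 1.** For every smooth $\psi$, the set $S_M(\psi)$ is a $G_\delta$ set. •

*Proof.* We may suppose that Assumption 1 holds. Adding one point to a $G_\delta$ set gives a $G_\delta$ set, so we consider only $\mu>0$. A solution converges if and only if, at some time,
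$$|q-q^*|<1\quad\text{and}\quad E<\min_{|p-q^*|=1}V(p).$$
By continuous dependence, the triples $(\mu,q(0),\dot q(0))$ that lead to convergence form an open set. By compactness, the set of $\mu$ for which all initial states of norm at most $i$ lead to convergence is open. Now intersect over $i\in\mathbb N$. ∎

The main result says that this is the only restriction.

**Theorem 2.** Fix $M$. Let $\psi^0$ be a smooth signal that satisfies Assumptions 1 and 2 with a point $q^*$, and suppose that $|\psi^0(q)|\le Ce^{-\gamma|q|}$ for some $C,\gamma>0$. Let $S\subset[0,\infty)$ be a $G_\delta$ set, let $k\ge2$ be an integer, and let $\delta,r>0$. Then there is a smooth signal $\psi=\psi^0+\chi$ such that:

1. $\|\chi\|_{C^k}\le\delta$, and $\chi(q)=0$ for $|q-q^*|\le r$;
2. $\psi$ satisfies Assumption 1 with the same point $q^*$;
3. $(q-q^*)^\top\nabla V(q)\ge-\delta\,|q-q^*|^{-k}$ outside a compact set, where $V=-\bar\psi_M$;
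4. $S_M(\psi)=S$.

For each $\mu\in[0,\infty)\setminus S$, there is a nonempty open set of positions from which the solution of (2), released at rest if $\mu>0$, escapes. •

The proof is given in Section 4.

**Example 1.** Let $M$ be a centered disk and $\psi^0(q)=e^{-|q|^2}$, and take $m=\kappa=1$, so that $\mu=c$.

- For $S=\{0\}$, the gradient flow is GAS, but no gain makes the closed-loop system SGPUAS.
- For $S=\{1\}$, exactly one gain works.
- For $S=[0,\infty)\setminus\mathbb Q$, the closed-loop system is SGPUAS if and only if the gain is irrational. •

**Remark 1.** On the real line, Assumption 1 implies Assumption 2. The phenomenon therefore cannot occur in the averaged system of the scalar scheme in [1, Section 3]. •

### 3.3 A polynomial example

Dependence on the inertia also occurs for signals in closed form. Write $q=(x,y)$ and $z=xy-1$, and let
$$V(x,y)=\frac{z^4}4+\frac{z^3}3+z^3y+\frac{y^2}2\,(1-2z+3z^2)+\frac{y^6}6 . \tag{6}$$
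On polynomials of degree at most eight, the map $\psi\mapsto\bar\psi_M$ is the identity plus a map that lowers the degree. It is therefore bijective, and for every $M$ there is a polynomial $\psi$ of degree eight with $\bar\psi_M=-V$.

**Theorem 3.** This polynomial signal has $S_M(\psi)=(0,\infty)$. •

The hyperbola $xy=1$ is a ledge of $V$, along which the gradient flow descends to infinity. The ledge is curved, and any positive inertia throws the point off it. The proof is in the Appendix.

## 4 Signals with a prescribed stability set

The perturbation is a low step along a distant line, with a gently descending ledge halfway up. Every escaping solution must follow this ledge. On it we place a sequence of gates. Each gate first centers the solution in a valley and then leads it along a slightly tilted ridge. The resulting deflection is essentially a Laplace transform of the tilt, evaluated at the instability rate of the ridge. That rate depends on $\mu$, so the tilt can select the values of $\mu$ that are thrown off.

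### 4.1 Construction

Translate so that $q^*=0$. Replacing $\psi(q)$ by $\varrho^{-2}\psi(\varrho q)$ and $M$ by $M/\varrho$ leaves the stability set unchanged and affects items 1 and 3 only by constants. By the divergence theorem, the gradient of $V^0:=-\bar\psi^0_M$ decays exponentially. Taking $\varrho$ large, we may thus assume that
$$M\subset\{|p|\le\tfrac12\},\qquad |\nabla V^0(q)|\le Ce^{-4|q|}. \tag{7}$$
In this section, $x=q_1$ and $y=q_2-R$, where $R$ is chosen below. Fix the following smooth functions on $\mathbb R$.

- A step $B$ with $\|B\|_{C^k}\le\delta/2$ and $B(y)=0$ for $y\le-7$, such that $B'>0$ for $2<|y|<7$ and $B'=0$ elsewhere.
- A cutoff $\zeta$, supported in $[-6,6]$ and equal to $1$ on $[-5,5]$.
- A function $g>0$ with bounded derivatives, comparable to $(1+|x|)^{-k-1}$, such that $g=L^{-k-1}$ on $[L,10L]$ for every $L\in\{100,100^2,\dots\}$.
- A function $b\ge0$, supported in $[-1,1]$, with integral $1$.
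- A profile $a=a_+-a_-$ with $0\le a_\pm\le1$. Here $a_+$ has support in $(2,5.5)$ and integral $3$. The function $a_-$ has support in $(5.5,8.5)$ and integral $2$, is symmetric about $7$, and equals $1$ on $[6.5,7.5]$.

Let $\alpha>0$ be small. A *gate* is specified by a power $L$ of $100$ and a real polynomial $P$. It consists of the functions
$$Q_L(x)=\lambda\,a(x/L),\qquad \phi_{L,P}(x)=\lambda e^{-L}\Big[P\Big(\frac{1-D}{\lambda}\Big)b\Big](x-7L), \tag{8}$$
where $\lambda=\alpha L^{-k-1}$ and $D$ denotes differentiation. For fixed $\alpha$ and $P$, all sufficiently large $L$ satisfy
$$\|\phi_{L,P}\|_{C^k}\le\lambda/L. \tag{9}$$

Consider any sequence of gates $(L_j,P_j)$ that satisfy (9), with $L_1<L_2<\cdots$ and $L_1$ sufficiently large in terms of $a$. Let $Q$ and $\phi$ be the sums of the respective functions (8), and put
$$W(x,y)=B(y)+\zeta(y)\Big(\alpha\int_x^\infty g(s)\,\mathrm ds+\tfrac12Q(x)\,y^2+\phi(x)\,y\Big).$$
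With constants independent of $\alpha$ and of the gates, we have
$$\|W-B\|_{C^k}\le C\alpha,\qquad |\partial_xW|+|Q|+|\phi|\le C\alpha g(x),$$
and $-\partial_xW\ge\frac12\alpha g(x)$ for $|y|\le5$. The function $B$ has a positive minimum on $[-6,6]$, and $B'$ has one on $3\le|y|\le6$. We can therefore fix $\alpha$, independently of the gates, so that $W\ge0$, $\|W\|_{C^k}\le\delta$, and
$$\partial_yW\ge\tfrac12B'(y),\qquad(1+|x|)\,|\partial_xW|\le B'(y)\qquad\text{for }|y|\ge3. \tag{10}$$

Next fix $R\ge r+20$ so large that the compact set in Assumption 2 lies in $\{y<-8\}$ and that $|\nabla V^0|\le\frac14\alpha\min_{|s|\le1}g(x+s)$ for $|y|\le4$. Write $p^\sharp=(p_1,-p_2)$ and define
$$\chi(q)=-\frac1{|M|}\int_MW(q+p^\sharp)\,\mathrm dp .$$
Item 1 of Theorem 2 holds. The potential of $\psi=\psi^0+\chi$ is
$$V=V^0+\widetilde W,\qquad \widetilde W(q):=\int W(q+p)\,\mathrm d\Pi(p),$$
where $\Pi$ is the distribution of $p+\hat p^\sharp$ for independent uniformly distributed $p,\hat p\in M$. A tilde will always denote this average. The measure $\Pi$ is supported in the unit disk and is invariant under $p\mapsto p^\sharp$. Terms that are odd in $p_2$ drop out, and so
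$$\partial_yV=\widetilde{B'}(y)+\widetilde Q(x)\,y+\widetilde\phi(x)+\partial_yV^0,\qquad-\partial_xV\ge\tfrac14\alpha\,\widetilde g(x)\qquad\text{for }|y|\le4. \tag{11}$$
Here $\widetilde{B'}\ge0$, and $\widetilde{B'}=0$ for $|y|\le1$.

For $|y|\ge4$, averaging (10) leaves two cases. If $\widetilde{B'}(y)=0$, then $\nabla V=\nabla V^0$. Otherwise $|y|\le8$, so $q_2\ge12$ and
$$q^\top\nabla V\ge q^\top\nabla\widetilde W\ge5\,\widetilde{B'}(y)>0 .$$
Together with (11), $\widetilde W\ge0$, and $\widetilde W(0)=0$, this proves item 2. It also shows that
$$q^\top\nabla V\ge0\qquad\text{for }|y|\ge4\text{ and large }|q|. \tag{12}$$
For $|y|\le4$ and $|x|\ge R$, we have
$$q^\top\nabla V\ge-C\alpha\,(|x|+R)\,g(x)\ge-C'\alpha\,|q|^{-k},$$
where $C'$ is independent of $\alpha$, $R$, and the gates. Choosing $\alpha\le\delta/C'$ from the start gives item 3.

**Lemma 1.** For every $\mu\ge0$, every escaping solution satisfies $\dot q\to0$, $x\to+\infty$, and eventually $|y|<4$. •

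*Proof.* The gradient of $V$ is bounded and uniformly continuous. Barbalat's lemma gives $\dot q\to0$. For $\mu>0$, a second application gives $\ddot q\to0$. Hence $\nabla V(q(t))\to0$.

On the lines $y=\pm4$, the derivative $\partial_yV$ is bounded away from zero for large $|x|$, by (7) and (10). The solution therefore eventually avoids these lines. It cannot stay in $|y|>4$, by (3) and (12). In $|y|<4$, the quantity $x+\mu\dot x$ increases by (11), so $x\to+\infty$. ∎

### 4.2 Passage through a gate

Put $X=x+\mu\dot x$ and $Y=y+\mu\dot y$. Then $\dot X=-\partial_xV$ and $\dot Y=-\partial_yV$.

**Lemma 2.** There is a constant $K\ge1$, depending only on $a$, with the following property. Let a polynomial $P$ and numbers $\bar\mu,\vartheta>0$ be given. Suppose that $(L,P)$ is one of the gates, with $L$ above a threshold that does not depend on the other gates. Let $\mu\in[0,\bar\mu]$, and consider a solution on $[t_0,t_1]$ with
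$$|y|\le4,\qquad(1+\mu)|\dot q|\le1,\qquad X(t_0)=2L,\qquad X(t_1)\le9L .$$

(i) If $X(t_1)=9L$ and $P(\mu)\ge0$, then $Y(t_1)\le\vartheta-P(\mu)/K$.

(ii) If $|y|\le1$ on $[t_0,t_1]$, then
$$|Y(t_1)|\le K|Y(t_0)|+K|P(\mu)|+\vartheta .$$
The term $K|Y(t_0)|$ can be omitted if $X(t_1)=9L$. •

*Proof.* All estimates are for large $L$ and are uniform in $\mu$ and in the solution. Constants in $O(\cdot)$ depend only on $a$. We call a quantity *negligible* if it is at most $CL^Ne^{-L}$ in absolute value, with $C,N$ independent of $L$. Dividing by a fixed power of $\lambda$ preserves this property. We may assume that $8\bar\mu\lambda\le1$.

*Step 1: motion along the ledge.* By (11), $X$ increases, and $|X-x|\le1$. The functions $\phi$, $\phi'$, and $\nabla V^0$ are negligible in the region visited. Hence
$$\dot X=\lambda\big(1+O(1/L)\big),\qquad\widetilde Q(x)=\lambda\big(a(X/L)+O(1/L)\big), \tag{13}$$
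and $t_1-t_0\le8L/\lambda$. On the time interval $J$ where $|X-7L|\le L/3$, we have $\widetilde Q(x)=-\lambda$, and $\dot X-\lambda$ is negligible.

*Step 2: reduction to a first-order equation.* Consider the Riccati equation
$$\mu\dot\sigma=\mu\sigma^2+\sigma+\widetilde Q(x(t)). \tag{14}$$
Its right-hand side is negative at $\sigma=-2\lambda$, positive at $\sigma=2\lambda$, and has slope at least $1/2$ in between. Let $\sigma(t_1)$ be its zero in this interval, and solve (14) backward in time. For $\mu=0$, set $\sigma=-\widetilde Q(x)$. In both cases $|\sigma|\le2\lambda$ on $[t_0,t_1]$.

By (11) and (14), the variable $Z=Y+\mu\sigma y$ satisfies
$$\dot Z=\sigma Z-\widetilde\phi(x)-\widetilde{B'}(y)-\partial_yV^0 .$$
With $\Phi(t,t')=\exp\int_{t'}^t\sigma$, it follows that
$$Z(t_1)=\Phi(t_1,t_0)Z(t_0)-\int_{t_0}^{t_1}\Phi(t_1,t)\big(\widetilde\phi+\widetilde{B'}+\partial_yV^0\big)\,\mathrm dt. \tag{15}$$
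Integrating (14), and using (13) and $\bar\mu\lambda L\to0$, gives
$$\ln\Phi(t,t')=-L\int_{X(t')/L}^{X(t)/L}a(s)\,\mathrm ds+O(1). \tag{16}$$

Since $\int_2^sa\ge0$ for $s\ge2$, we have $\Phi(t_1,t_0)=O(1)$. If $X(t_1)=9L$, then $\Phi(t_1,t_0)=e^{-L+O(1)}$. Moreover, $\Phi(t_1,t)\le e^{2L+O(1)}$ and $|\nabla V^0|\le Ce^{-8L}$, so the contribution of $V^0$ to (15) is negligible.

*Step 3: the effect of the tilt.* We claim that
$$I:=\int_{t_0}^{t_1}\Phi(t_1,t)\,\widetilde\phi(x(t))\,\mathrm dt=\Theta\,P(\mu)+o(1), \tag{17}$$
where $0\le\Theta\le O(1)$, and where $\Theta=e^{O(1)}$ if $X(t_1)=9L$.

The integrand vanishes unless $|x-7L|\le2$. If $X(t_1)\le7L+4$, then $I$ is negligible by (16), and we take $\Theta=0$.

Otherwise, let $J_0$ be the time interval where $|X-7L|\le4$. Before $J_0$, the solution spends a time of at least $L/(4\lambda)$ in $J$. There $\mu\ddot x+\dot x-\lambda$ is negligible, and $|\dot x|\le1$. Since $8\mu\lambda\le1$, it follows that $\dot x-\lambda$ is negligible on $J_0$.

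Let $s\in(0,1]$ solve
$$\mu\lambda s^2+s=1,\qquad\text{that is,}\qquad\frac{1-s}\lambda=\mu s^2. \tag{18}$$
Then $\lambda s$ is a constant solution of (14) on $J$. If $t_1\in J$ or $\mu=0$, we have $\sigma=\lambda s$ on $J$. In the remaining case, the solution spends a time of at least $L/(4\lambda)$ in $J$ after $J_0$. During that time, $|\sigma-\lambda s|$ decays backward at a rate of at least $1/(2\mu)$. In every case, $\sigma-\lambda s$ is negligible on $J_0$.

We can thus use $\xi=x-7L$ as the variable of integration on $J_0$. Let $t_*$ be the time at which $\xi=0$. Up to negligible relative errors, $\Phi(t_*,t)=e^{-s\xi}$ and $\mathrm dt=\mathrm d\xi/\lambda$. Also, $e^L\widetilde\phi/\lambda$ grows at most polynomially in $L$. Integration by parts in (8), together with (18), now gives
$$I=\Phi(t_1,t_*)\,e^{-L}\Big(P(\mu s^2)\int e^{-s\xi}\,\widetilde b(\xi)\,\mathrm d\xi+\text{negligible}\Big).$$
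The last integral lies in $[e^{-2},e^2]$. By (16) and $\int_7^9a=-1$, the factor $\Phi(t_1,t_*)e^{-L}$ is $O(1)$, and it equals $e^{O(1)}$ if $X(t_1)=9L$. Finally, $s\to1$ uniformly in $\mu$ as $L\to\infty$. This proves (17).

*Step 4: conclusion.* We have $|Z-Y|\le8\bar\mu\lambda=o(1)$ and $|Y|\le5$. The contribution of $\widetilde{B'}$ to the right-hand side of (15) is nonpositive, and it vanishes if $|y|\le1$. Statements (i) and (ii) follow from (15) and (17). ∎

### 4.3 Proof of Theorem 2

It remains to choose the gates. Write $S=\bigcap_iO_i$, with decreasing sets $O_i$ that are open in $[0,\infty)$. Put
$$d_i(\mu)=\min\{1,\operatorname{dist}(\mu,[0,\infty)\setminus O_i)\}.$$
Let $h$ be continuous, supported in $[1/4,2]$, and equal to $1$ on $[1/2,1]$. Enumerate the functions $h(2^ld_i(\mu))$, with $i\ge1$ and $l\ge0$, as $h_1,h_2,\dots$.

If $\mu\in O_i$, then $h(2^ld_i(\mu))$ equals $1$ for some $l$ and vanishes for all but finitely many $l$. If $\mu\notin O_i$, it vanishes for all $l$. Therefore:

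- if $\mu\in S$, then $h_j(\mu)=1$ for infinitely many $j$;
- if $\mu\notin S$, then $h_j(\mu)=0$ for all large $j$.

Set $\vartheta=1/(20K)$. By the Weierstrass theorem, there are polynomials $P_j$ with
$$|P_j-7Kh_j|\le\vartheta/K\qquad\text{on }[0,j].$$
Choose $L_1<L_2<\cdots$ so that (9) holds and Lemma 2 applies to $(L_j,P_j)$ with $\bar\mu=j$.

*The case $\mu\in S$.* Suppose that a solution escapes. By Lemma 1, it passes completely through every sufficiently late gate under the hypotheses of Lemma 2. Infinitely many of these gates have $P_j(\mu)\ge6K$. At the end of such a gate, part (i) gives $Y\le\vartheta-6$, which contradicts $|Y|\le5$. Hence (2) is GAS.

*The case $\mu\notin S$.* Take $j\ge\mu$ so large that $K|P_i(\mu)|\le\vartheta$ for all $i\ge j$. Start a solution, at rest if $\mu>0$, from a position with
$$2L_j-1<x(0)<2L_j,\qquad|y(0)|<\vartheta .$$
Consider it for as long as $|y|<1$. Its velocity is a weighted sum of present and past values of $-\nabla V$, with nonnegative weights of total mass at most one. Hence $\dot x\ge0$. Since $\nabla V\to0$ as $x\to\infty$ in $|y|\le1$, we also have $(1+\mu)|\dot q|\le1/4$ if $j$ is large.

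Whenever $X$ lies outside the intervals $[2L_i,9L_i]$, we have $\dot Y=-\partial_yV^0$. By (7) and (11), the total variation of $Y$ over these times is at most
$$C\int_{L_j}^\infty e^{-4X}X^{k+1}\,\mathrm dX\le\vartheta$$
for large $j$.

By part (ii) of Lemma 2, $|Y|\le2\vartheta$ at the end of each gate. Consequently $|Y|\le3\vartheta$ between the gates and at the start of each gate. Inside a gate, part (ii) gives $|Y|\le3K\vartheta+2\vartheta\le1/4$. Thus $|y|\le1/2$, and the solution never reaches $|y|=1$. It does not converge to $q^*$, so it escapes. ∎

## 5 Conclusions and outlook

The radial condition in [1] can be deleted for signals with a limit at infinity. For general smooth signals, it cannot be relaxed by any inverse power of the distance, and without it the stabilizing gains may form any $G_\delta$ set. In particular, neither the gradient flow nor the heavy ball is globally stable on a class of signals containing that of the other.

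The escaping solutions belong to the averaged system. For the closed-loop system, we have proved the failure of SGPUAS, not the existence of unbounded solutions at a fixed dither frequency. We also do not know which stability sets other than $\emptyset$, $[0,\infty)$, and $(0,\infty)$ occur for polynomial signals.

## Appendix: Proof of Theorem 3

Write $F(z,y)$ for the right-hand side of (6). By Young's inequality, $F$ is radially unbounded in $(z,y)$. Its derivatives are
$$F_z=z^2(1+z)+3z^2y+y^2(3z-1),\qquad F_y=z^3+y(1-2z+3z^2)+y^5,$$
and $\nabla V=(yF_z,\;xF_z+F_y)$.

**Critical points.** The only critical point of $F$ with $z=0$ is the origin. For $z\ne0$, put $\rho=-y/z$ and $\tau=-1/z$. The equation $F_y=0$ becomes
$$\rho\,(\tau^2+2\tau+3)+\rho^5/\tau^2=1, \tag{19}$$
which forces $0<\rho<1/2$. The equation $F_z=0$ then becomes
$$\tau=\frac{1-3\rho+3\rho^2}{1-\rho^2}>0 .$$
Hence $\rho<1/3$ by (19). On $(0,1/3)$, we have $\tau'=-(3-8\rho+3\rho^2)/(1-\rho^2)^2<0$ and $\rho|\tau'|\le81/64<\sqrt2$. The second term in (19) therefore increases with $\rho$. So does the first, because its derivative is
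$$(\tau+1)^2+2-2\rho|\tau'|(\tau+1)>0 .$$

Thus $F$ has at most one critical point with $z\neq0$, and there $y\ne0$. Since $F(-1,0)=-1/12<F(0,0)$, this point exists and is the unique global minimizer of $F$. The map $(x,y)\mapsto(z,y)$ is a diffeomorphism on $y\ne0$, while $\partial_yV=-1$ on $y=0$. Hence Assumption 1 holds.

**The case $\mu=0$.** On $xy=1$, we have $-\nabla V=(y^3,-y^5)$. Thus $x=(4t+1)^{1/4}$, $y=1/x$ is an escaping solution.

**The case $\mu>0$.** Suppose that a solution escapes. The energy bound shows that $z$, $y$, and $\dot q$ are bounded. Therefore $|x|\to\infty$ and $y=w/x\to0$, where $w:=1+z$. The substitution $q\mapsto-q$ changes only the sign of the term $z^3y$. Allowing both signs, we may assume that $x\to+\infty$.

Below, $C$ and $c_0$ are positive constants that may change from line to line, and all estimates hold for large $t$. Put $F_0(z)=z^3(3z+4)/12$, so that $V=F_0(z)+o(1)$. Direct computation gives
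$$x\,\partial_xV=w^2z^2\Big(1\pm\frac3x\Big)+\frac{w^3(3z-1)}{x^2},\qquad y\,\partial_yV=x\,\partial_xV+yF_y. \tag{20}$$
We have $|z^3y|\le C|wz|/x$, and $F_0\le0$ on $[-4/3,0]$. It follows that
$$y\,\partial_yV\ge\tfrac12w^2z^2-Cx^{-2},\qquad V\le C\,(w^2z^2+x^{-2}). \tag{21}$$
Identity (3) for $y$ now yields
$$\int_{t'}^{t''}w^2z^2\,\mathrm dt\le C\int_{t'}^{t''}(\dot y^2+x^{-2})\,\mathrm dt+C\sum_{t\in\{t',t''\}}\big(y^2+|y\dot y|\big)(t). \tag{22}$$

*Step 1: $E\to0$.* By (22), there is a sequence of times tending to infinity along which $wz\to0$ and $\dot q\to0$. The limit of $E$ is therefore $F_0(0)=0$ or $F_0(-1)=\min F_0$. In the second case $z\to-1$. Then (20) gives $x\partial_xV=w^2(1+o(1))\ge0$, and (3) bounds $x$, a contradiction. Thus $E(t)=\int_t^\infty|\dot q|^2$, and $z\to0$ along the above sequence.

*Step 2: $E\le Cx^{-2}$.* Fix $N\ge3$. Choose $t'\in[t,t+1]$ and $t''\in[t+N-1,t+N]$ at which $\dot y^2\le E(t)$. Since $\dot x$ is bounded, $x/x(t)\to1$ uniformly on $[t,t+N]$. By (21) and (22),
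$$(N-2)\,E(t+N)\le\int_{t'}^{t''}E\le C\,E(t)+CN\,x(t)^{-2}$$
for large $t$, with $C$ independent of $N$. For a sufficiently large fixed $N$, the function $e=x^2E$ therefore satisfies $e(t+N)\le\frac12e(t)+C$. Hence $e$ is bounded.

*Step 3: $z\to0$.* The inequality $V\le E$ gives $\limsup z\le0$. If $z\not\to0$, then for some $\theta\in(0,1/4)$ there are arbitrarily late intervals $[t',t'']$ on which $z$ passes from $-\theta$ to $-2\theta$ within $[-2\theta,-\theta]$. There $V\le-c_0$ and $E\ge0$, so $|\dot q|\ge c_0$. Since $|\nabla z|=|q|$, the passage has length at least $c_0/x(t')$. Thus $E(t')\ge c_0/x(t')$, which contradicts Step 2.

*Step 4: $x^4\sim4t$.* Now $V=z^3(\frac13+o(1))+O(x^{-2})$. By Step 2, $|z|^3\le C(|\dot q|^2+x^{-2})$. Subtracting the two identities (3) and using (20), we get
$$\frac{\mathrm d}{\mathrm dt}\Big(\tfrac12(x^2-y^2)+\mu(x\dot x-y\dot y)\Big)=\mu(\dot x^2-\dot y^2)+yF_y=\frac{1+o(1)}{x^2}+O(|\dot q|^2).$$
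The expression being differentiated is asymptotic to $x^2/2$. Hence an antiderivative $G$ of $x^{-2}$ satisfies $G\sim x^2/2$. This gives $G\dot G\to1/2$, so $G^2\sim t$, as claimed.

*Step 5: the centrifugal term.* Put $n=y-1/x=z/x$. Then
$$\mu\ddot n+\dot n=-\big(\partial_yV+x^{-2}\partial_xV\big)-2\mu\,\dot x^2/x^3 .$$
Using $w(3z-1)+1-2z+3z^2=6z^2$, we find
$$\partial_yV+x^{-2}\partial_xV=xz^2(1+o(1))+x^{-2}y^3(5z+z^2)\ge\tfrac12x^3n^2-Cx^{-11}.$$
Since $n\to0$ and $\dot n$ is square integrable, $n+\mu\dot n$ tends to zero along a sequence of times. Integrating up to these times gives
$$n(t)+\mu\dot n(t)\ge\int_t^\infty\Big(\tfrac12x^3n^2+2\mu\frac{\dot x^2}{x^3}\Big)\mathrm ds-Ct^{-7/4}.$$
By Step 4 and the Cauchy–Schwarz inequality, $\int_t^{2t}\dot x^2\ge c_0t^{-1/2}$. Because $\mu>0$, it follows that
$$n(t)+\mu\dot n(t)\ge c_0\,t^{-5/4}+c_0\int_t^\infty s^{3/4}\,n(s)^2\,\mathrm ds. \tag{23}$$

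By variation of constants, a lower bound $c_0t^{-p}$ for $n+\mu\dot n$ implies one of the same order for $n$. Thus (23) first gives $n\ge c_0t^{-5/4}$. Substituting this into (23) gives $n\ge c_0t^{-3/4}$. Then the integral in (23) diverges, a contradiction. No solution escapes, so (2) is GAS for every $\mu>0$. ∎
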